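\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,geometry,tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\numberwithin{figure}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\un}{\mathsf{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pk}{\operatorname{pk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\res}[1]{{\downarrow}_{#1}}
\tikzset{argument/.style={circle,draw,thick,minimum size=8mm,inner sep=0pt},
attack/.style={-{Stealth[length=2.5mm]},thick}}

\begin{document}
\title[When Paths Fail to Certify Agreement]{When Paths Fail to Certify Agreement: The Limits of the Path-Based Approach}
\author{Claude}
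\date{Autonomous unpublished manuscript}
\keywords{abstract argumentation, stable semantics, preferred semantics, semantic agreement, lower bounds}

\begin{abstract}
Zhang and Liu proved that stable and preferred semantics agree in an argumentation framework without self-attacks whenever some set of paths satisfies the hypotheses of their Fundamental Theorem. We call such a set a certificate and ask how much can be achieved by choosing it freely. We construct a framework with $242$ arguments and no self-attacks in which the two semantics agree but no certificate exists.

For finite frameworks we measure this gap, up to a constant factor, by replacing each argument with identical copies. If the semantics agree in a framework with $N\geq4$ arguments and no self-attacks, then $\lfloor\log_2N\rfloor-1$ copies suffice for a certificate to exist, and $(\frac12-o(1))\ln N$ copies are sometimes necessary. For infinite frameworks no number of copies suffices in general, even in the acyclic finitary case. Deciding whether a finite framework has a certificate is $\mathsf{NEXP}$-complete, even when the semantics are known to agree. Finally, for the restricted certificates behind the concrete criteria of Zhang and Liu, existence is $\mathsf{PSPACE}$-complete in the finite case, and fails on a ten-argument example for every number of copies.
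\end{abstract}

\maketitle

\section{Introduction}

In Dung's theory of abstract argumentation \cite{Dung}, every stable extension is preferred. A framework in which the converse also holds, so that the two semantics agree, is called \emph{coherent}. Coherence guarantees a stable extension, but it is $\Pi_2^p$-complete to recognize in finite frameworks \cite{DBC}. Much of the literature therefore looks for sufficient conditions on the attack graph.

Dung showed that limited controversial frameworks are coherent \cite{Dung}. Among finite frameworks without self-attacks, so are the symmetric ones \cite{CDM} and the SCC-symmetric ones \cite{BG}. Further conditions come from the theory of kernels in digraphs, notably the theorems of Richardson \cite{Ric} and Duchet \cite{Duc}; see \cite{DW} for recent work on the infinite case.

Zhang and Liu \cite{ZL} recently derived many such results from a single Fundamental Theorem. It states that a framework without self-attacks is coherent if it has a set of paths with a certain extendability property and a certain minimality property. We call such a set a \emph{certificate}. They obtain Dung's condition from the even paths, and new conditions from two infinite sequences of path sets. In their conclusion they propose searching for further path sets and clarifying the scope of the method.

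The theorem leaves a great deal of freedom. A certificate may depend on the whole framework, need not have a short description, and may contain arbitrarily long paths that revisit arguments. One might therefore expect every coherent framework without self-attacks to have one. To our knowledge this converse has not been studied. We show that it is false, and we bound what any choice of path set can achieve.

Our first results concern the framework $AF^{(k)}$ obtained from $AF$ by replacing each argument with $k$ identical copies, an operation that does not affect coherence. Let $\kappa(N)$ be the least $k\geq1$ such that $AF^{(k)}$ has a certificate for every coherent $AF$ with at most $N$ arguments and no self-attacks. The converse of the Fundamental Theorem would give $\kappa(N)=1$. We prove instead that, for $N\geq4$,
\[
\tfrac12(\ln N-\ln\ln N)-O(1)\;\leq\;\kappa(N)\;\leq\;\lfloor\log_2N\rfloor-1 .
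\]
The lower bound holds for frameworks all of whose subframeworks have stable extensions, and it gives an explicit counterexample with $242$ arguments. In the infinite case copying does not close the gap. We exhibit a countable acyclic framework, with at most two attackers per argument, that has no certificate for any number of copies. Thus some frameworks covered by Richardson's theorem lie outside the Fundamental Theorem.

We then show that deciding whether a finite framework has a certificate is $\mathsf{NEXP}$-complete, even for coherent inputs. Unconditionally, therefore, the frameworks covered by the Fundamental Theorem cannot be characterized by polynomial-size witnesses checkable in polynomial time. The concrete criteria of \cite{ZL} use only a restricted form of the theorem, whose certificates we call \emph{global}. We show that this form is strictly less powerful, that copying does not make it complete, and that its applicability to finite frameworks is $\mathsf{PSPACE}$-complete.

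The bounds on $\kappa$ and the $\mathsf{NEXP}$-hardness have a common source. A certificate uses the last argument of a path as a name for an admissible set of the undecided subframework. Nested undecided sets may need different names, and a set can only use its own members as names. This turns certification into a list colouring problem.

Section~\ref{s:prelim} gives the definitions. Section~\ref{s:upper} proves the upper bound on $\kappa$, and Section~\ref{s:lower} proves the lower bound and presents the infinite example. Section~\ref{s:nexp} establishes $\mathsf{NEXP}$-completeness. Section~\ref{s:global} treats global certificates, and Section~\ref{s:concl} concludes.

\section{Argumentation Frameworks and Certificates}\label{s:prelim}

In this section we fix notation, state the Fundamental Theorem, and record the effect of copying arguments.

An \emph{argumentation framework} is a pair $AF=\langle A,R\rangle$ with $R\subseteq A\times A$. We say that $a$ \emph{attacks} $b$, and write $a\to b$, if $Rab$. The attack is \emph{strict} if $b$ does not attack $a$. The framework is \emph{irreflexive} if no argument attacks itself, and \emph{finitary} if every argument has finitely many attackers. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by members of $S$, let $\un(S)=A\setminus(S\cup S^+)$, and let $AF\res S$ be the subframework induced by $S$. All subframeworks are induced.

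A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. It is \emph{admissible} if, in addition, every attacker of a member of $S$ lies in $S^+$. A \emph{preferred extension} is a maximal admissible set, and a \emph{stable extension} is a conflict-free set with $\un(S)=\emptyset$. Every admissible set is included in a preferred extension \cite{Dung}. We say that a set is admissible or stable \emph{in $U$} if it is so in $AF\res U$.

\begin{defn}
A set $U\subseteq A$ is \emph{residual} if $U=\un(S)$ for some admissible $S$. It is \emph{critical} if it is residual and nonempty, and each of its members has a strict attacker in $U$.
\end{defn}

The following facts are known. In the language of digraphs, the idea behind (3) goes back to Neumann-Lara \cite{NL}.

\begin{lem}\label{l:basic}
Let $AF$ be an argumentation framework.
\begin{enumerate}
\item If $S$ is admissible and $T\subseteq\un(S)$, then $S\cup T$ is admissible (respectively, stable) iff $T$ is admissible (respectively, stable) in $\un(S)$.
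\item If $AF$ is coherent and $U$ is residual, then $AF\res U$ has a stable extension.
\item If $AF$ is irreflexive and $AF\res U$ has a nonempty admissible set for every critical $U$, then $AF$ is coherent.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is proved in \cite[Section 6]{ZL}. For (2), let $U=\un(S)$, extend $S$ to a preferred extension $E$, and apply (1) to $E\setminus S$. For (3), suppose that $E$ is preferred and $\un(E)\neq\emptyset$. By (1), no nonempty set is admissible in $\un(E)$. A member of $\un(E)$ with no strict attacker there would form such a set on its own. Hence $\un(E)$ is critical, contrary to the hypothesis.
\end{proof}

As in \cite{ZL}, a \emph{path} is a sequence $\gamma=\langle a_0,\dots,a_n\rangle$ with $n\geq0$ and $a_i\to a_{i+1}$ for all $i<n$; repetitions are allowed. Its \emph{origin} is $a_0$, its \emph{end} is $a_n$, and its \emph{support} is $\supp\gamma=\{a_0,\dots,a_n\}$. It \emph{lies in} $W$ if $\supp\gamma\subseteq W$. If $c\to b\to a_0$, we write $\langle c,b\rangle\circ\gamma$ for $\langle c,b,a_0,\dots,a_n\rangle$. A nonempty set $C$ is \emph{strongly connected} if there is a path lying in $C$ from each member to each other member.

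\begin{defn}\label{d:cert}
Let $\cP$ be a set of paths in $AF=\langle A,R\rangle$, and let $U,W\subseteq A$. Write $O_W(a)$ for the set of origins of the paths in $\cP$ that lie in $W$ and end at $a$.
\begin{itemize}
\item $\cP$ is \emph{extendable in $W$} if the following holds. Whenever $\gamma\in\cP$ lies in $W$, an argument $b\in W$ strictly attacks the origin of $\gamma$, and $b$ has a strict attacker in $W$, there is $c\in W$ with $c\to b$ and $\langle c,b\rangle\circ\gamma\in\cP$. We call $c$ a \emph{reply} to $b$.
\item An argument $a\in U$ is a \emph{root} of $U$ if $O_U(a)$ is nonempty and conflict-free. It is a \emph{global root} of $U$ if $O_U(a)$ is nonempty and no member of $O_A(a)\cap U$ attacks a member of $O_A(a)$.
\item $\cP$ is a \emph{certificate} if it is extendable in every residual set and every critical set has a root. It is a \emph{global certificate} if, moreover, every critical set has a global root.
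\end{itemize}
\end{defn}

Every global root is a root. In the terminology of \cite{ZL}, extendability in all residual sets is admissible backward $2$-extendability. Their relation $v\prec^{\cP}_Wa$ says that $v$ belongs to $O_W(a)$ and attacks a member of $O_W(a)$. A root of $U$ is thus a $\prec^{\cP}_U$-minimal element at which some path of $\cP$ lying in $U$ ends. So certificates are exactly the path sets satisfying the hypotheses of their Theorem 16, and global certificates are exactly those satisfying the variant in their Remark 17.

\begin{thm}[{Fundamental Theorem, \cite[Theorem 16]{ZL}}]
Every irreflexive framework that has a certificate is coherent.
\end{thm}

We shall need the main step of its proof, which comes from \cite[Lemma 15]{ZL}.

\begin{lem}\label{l:root}
If $\cP$ is a certificate and $a$ is a root of a critical set $U$, then $O_U(a)$ is nonempty and admissible in $U$.
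\end{lem}
\begin{proof}
Let $b\in U$ attack $v\in O_U(a)$. If the attack is not strict, then $v$ attacks $b$. Otherwise, since $b$ has a strict attacker in $U$, extendability gives a reply to $b$, and this reply belongs to $O_U(a)$.
\end{proof}

\begin{defn}
Let $k\geq1$ be a cardinal and $K$ a set of size $k$. The framework $AF^{(k)}$ has argument set $A\times K$, and $(a,i)$ attacks $(b,j)$ iff $Rab$. We call $(a,i)$ a \emph{copy} of $a$ and put $\pi(a,i)=a$.
\end{defn}

\begin{lem}\label{l:copies}
Let $AF$ be an argumentation framework and $k\geq1$ a cardinal.
\begin{enumerate}
\item $S$ is admissible in $AF^{(k)}$ iff $\pi(S)$ is admissible in $AF$.
\item $AF^{(k)}$ is coherent iff $AF$ is coherent.
\item If $U$ is residual in $AF$, then $U\times K$ is residual in $AF^{(k)}$. The critical sets of $AF^{(k)}$ are exactly the sets $U\times K$ with $U$ critical in $AF$.
\end{enumerate}
\end{lem}
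\begin{proof}
We have $S^+=\pi(S)^+\times K$, which gives (1). Hence the preferred extensions of $AF^{(k)}$ are the sets $E\times K$ with $E$ preferred in $AF$. Since $\un(T\times K)=\un(T)\times K$ for all $T\subseteq A$, we obtain (2) and the first assertion of (3).

If $S$ is admissible and omits a copy of some member of $\pi(S)$, then that copy lies in $\un(S)$ and has no attacker there. So $\un(S)$ can be critical only if $S=\pi(S)\times K$. An attack between copies is strict iff the original attack is strict, and the second assertion follows.
\end{proof}

\section{A Completion Theorem}\label{s:upper}

In this section we show that logarithmically many copies make the Fundamental Theorem complete for finite irreflexive frameworks. We first isolate the colouring problem involved.

\begin{defn}
A \emph{rooting} of a family $\mathcal C$ of sets is a map $\rho$ with $\rho(C)\in C$ for all $C\in\mathcal C$, such that $\rho(C)\neq\rho(C')$ whenever $C,C'\in\mathcal C$ and $C\subsetneq C'$.
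\end{defn}

The next lemma turns a rooting into a certificate. The idea is that a path which visits all of $C$ cannot lie in a set that misses part of $C$.

\begin{lem}\label{l:build}
Let $AF$ be finite, and let $\mathcal C$ be a family of strongly connected sets of arguments. Suppose that
\begin{enumerate}
\item for each $C\in\mathcal C$, some nonempty set $T_C$ is admissible in $C$;
\item each critical set $U$ includes some $C\in\mathcal C$ that receives no attack from $U\setminus C$;
\item $\mathcal C$ has a rooting $\rho$.
\end{enumerate}
Then $AF$ has a certificate.
\end{lem}
\begin{proof}
For $C\in\mathcal C$, let $\cP_C$ consist of the paths $\gamma$ ending at $\rho(C)$ such that either $\supp\gamma\supsetneq C$, or $\supp\gamma=C$ and the origin of $\gamma$ belongs to $T_C$. Let $\cP$ be the union of the sets $\cP_C$.

We show that $\cP$ is extendable in every $W\subseteq A$. Let $\gamma\in\cP_C$ lie in $W$, so that $C\subseteq W$. Let $b\in W$ attack the origin of $\gamma$, and let $c\in W$ attack $b$. If $\supp\gamma\neq C$ or $b\notin C$, then the support of $\langle c,b\rangle\circ\gamma$ properly includes $C$, so $c$ is a reply. Otherwise $b$ is a member of $C$ attacking a member of $T_C$. Some $c'\in T_C$ then attacks $b$, and $c'$ is a reply.

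Now let $U$ be critical, take $C$ as in (2), and put $a=\rho(C)$. Since $C$ is finite and strongly connected, there is a path with support $C$ from each member of $T_C$ to $a$. Hence $T_C\subseteq O_U(a)$.

Conversely, let $\gamma\in\cP_{C'}$ lie in $U$ and end at $a$. No attack enters $C$ from $U\setminus C$, so $C'\subseteq\supp\gamma\subseteq C$. As $\rho(C')=a=\rho(C)$, we get $C'=\supp\gamma=C$, and the origin of $\gamma$ belongs to $T_C$. Thus $O_U(a)=T_C$, and $a$ is a root of $U$.
\end{proof}

We apply the lemma to the initial strongly connected components of undecided subframeworks, which also play a central role in \cite{ST}.

\begin{thm}[Completion Theorem]\label{t:upper}
Let $N\geq4$, and let $AF$ be a finite irreflexive framework whose strongly connected components have at most $N$ arguments each. Let $k\geq\lfloor\log_2N\rfloor-1$ be an integer. Then $AF$ is coherent iff $AF^{(k)}$ has a certificate.
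\end{thm}
\begin{proof}
A certificate gives coherence by the Fundamental Theorem and Lemma~\ref{l:copies}. Conversely, let $AF$ be coherent. For each critical set $U$, choose a strongly connected component $C$ of $AF\res U$ that receives no attack from $U\setminus C$. Let $\mathcal C$ be the family of chosen sets. Each has at most $N$ elements.

By Lemma~\ref{l:basic}(2), $AF\res U$ has a stable extension. Its intersection $T$ with $C$ is stable in $C$, and hence nonempty. Every member of $C$ has a strict attacker in $C$. Take $v\in T$, a strict attacker $b\in C$ of $v$, an attacker $v'\in T$ of $b$, and a strict attacker $b'\in C$ of $v'$. Then $b,b'\notin T$, and strictness gives $v'\neq v$ and $b'\neq b$. Hence $|C|\geq4$.

Fix a linear order on $A$, and assume that $K\supseteq\{2,\dots,\lfloor\log_2N\rfloor\}$. For $C\in\mathcal C$ put
\[
j(C)=\lfloor\log_2|C|\rfloor\in K,\qquad t(C)=2^{j(C)+1}-|C|.
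\]
Then $1\leq t(C)\leq|C|$. Let $a(C)$ be the $t(C)$-th smallest element of $C$, and set
\[
\rho(C\times K)=(a(C),j(C)).
\]
Suppose that $C\subsetneq C'$ and $j(C)=j(C')$. Then $t(C')<t(C)$. The element $a(C')$ is at most the $t(C')$-th smallest element of $C$, which is smaller than $a(C)$. So $\rho$ is a rooting of $\{C\times K:C\in\mathcal C\}$.

Each $C\times K$ is strongly connected, because $C$ is strongly connected and has more than one element. By Lemma~\ref{l:copies}, this family satisfies conditions (1) and (2) of Lemma~\ref{l:build} in $AF^{(k)}$. Hence $AF^{(k)}$ has a certificate.
\end{proof}

Taking $N=7$ and $k=1$ gives the following.

\begin{cor}\label{c:seven}
A finite irreflexive framework whose strongly connected components have at most seven arguments is coherent iff it has a certificate.
\end{cor}

\section{Coherent Frameworks without Certificates}\label{s:lower}

We now construct frameworks in which a rooting is also necessary. For this we need many nested critical sets, each with only one nonempty admissible set.

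\begin{defn}
Let $P$ and $Q$ be disjoint finite linearly ordered sets, and let $r,s$ be two further arguments. In the framework $D(P,Q)$ on $P\cup Q\cup\{r,s\}$, each member of $P$ attacks all smaller members of $P$, and likewise in $Q$. The remaining attacks are $r\to s$, $s\to r$, and
\[
r\to p,\qquad p\to s,\qquad s\to q,\qquad q\to r\qquad(p\in P,\ q\in Q).
\]
A \emph{block} is a set $B$ of its arguments that contains $r$ and $s$ and meets both $P$ and $Q$. The \emph{peak} of $B$ is $\pk B=\{\max(B\cap P),\max(B\cap Q)\}$. A family of blocks is \emph{separated} if $\pk B\neq\pk B'$ for any two members $B\subsetneq B'$.
\end{defn}

\begin{lem}\label{l:block}
Every block $B$ is strongly connected, and each of its members has a strict attacker in $B$. The peak of $B$ is stable in $B$, and it is the only nonempty set admissible in $B$.
\end{lem}
\begin{proof}
Every member of $B$ lies on a cycle $r\to p'\to s\to q'\to r$ of strict attacks within $B$. This proves the first sentence.

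Let $p=\max(B\cap P)$ and $q=\max(B\cap Q)$. The set $\{p,q\}$ is conflict-free and attacks the rest of $B$. Let $T$ be admissible in $B$. The only attacker of $p$ in $B$ is $r$, and $r$ attacks everything that $p$ attacks. So $T$ contains no argument attacked by $p$. Symmetrically, it contains none attacked by $q$. Hence $T\subseteq\{p,q\}$. Finally, $\{p\}$ does not defend itself against $r$, nor $\{q\}$ against $s$.
\end{proof}

\begin{lem}\label{l:need}
Let $AF$ have $D(P,Q)$ as a subframework, and let $\mathcal B$ be a separated family of blocks that are residual in $AF$. If $AF^{(k)}$ has a certificate, then $\{B\times K:B\in\mathcal B\}$ has a rooting.
\end{lem}
\begin{proof}
Each $B\times K$ is critical, so we may choose a root $\rho(B\times K)$ of it. By Lemmas~\ref{l:root}, \ref{l:copies}(1) and~\ref{l:block}, any root $a$ of $B\times K$ satisfies $\pi(O_{B\times K}(a))=\pk B$.

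Suppose that $B\subsetneq B'$ receive the same root $a$. Since $O_{B\times K}(a)\subseteq O_{B'\times K}(a)$, we get $\pk B\subseteq\pk B'$. Both peaks have two elements, so they are equal. This contradicts separation.
\end{proof}

\begin{example}\label{e:F}
For $m\geq1$, let $P_m=\{p_1>\dots>p_m\}$ and $Q_m=\{q_1<\dots<q_m\}$. The framework $F_m$ is obtained from $D(P_m,Q_m)$ by adding arguments $x_i,y_i$ and attacks
\[
x_i\to y_i,\qquad y_i\to x_i,\qquad x_i\to p_i,\qquad x_i\to q_i\qquad(1\leq i\leq m).
\]
It is irreflexive and has $4m+2$ arguments.

Every subframework of $F_m$ has a stable extension. To find one, accept one available argument from each pair $\{x_i,y_i\}$ that the subframework meets, and delete the accepted arguments and those they attack. What remains is a set $X$ of arguments of $D(P_m,Q_m)$, and it suffices to find a set stable in $X$. If $X$ meets both $P_m$ and $Q_m$, take the two maxima. If $X$ misses $P_m$, then either $s\in X$ and $\{s\}$ is stable in $X$, or $X$ induces a finite acyclic framework, which has a stable extension. The case where $X$ misses $Q_m$ is symmetric. In particular, $F_m$ is coherent by Lemma~\ref{l:basic}(3).

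For a nonempty interval $I\subseteq\{1,\dots,m\}$, the block
\[
B_I=\{r,s\}\cup\{p_i,q_i:i\in I\}=\un\bigl(\{y_i:i\in I\}\cup\{x_i:i\notin I\}\bigr)
\]
is residual. Its peak $\{p_{\min I},q_{\max I}\}$ determines $I$. Hence the family $\mathcal I_m$ of all blocks $B_I$ is separated.
\end{example}

We bound the rootings of this family by a weighted count of antichains, in the manner of the LYM inequality \cite{Lub}.

\begin{thm}[Incompleteness Theorem]\label{t:lower}
Let $m,k\geq1$ be integers with $m+1\geq(2k+1)e^{2k+1}$. Then $\{B\times K:B\in\mathcal I_m\}$ has no rooting, and $F_m^{(k)}$ has no certificate. In particular, the coherent irreflexive framework $F_{60}$, with $242$ arguments, has no certificate.
\end{thm}
\begin{proof}
Suppose that $\rho$ is a rooting, and give each interval $I$ the colour $\rho(B_I\times K)$. Intervals of the same colour are not nested. They therefore have distinct left endpoints and distinct right endpoints. Give $I$ the weight $1/\max(|I|,2k)$.

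Consider a colour that is a copy of $p_i$ or $q_i$. All intervals of this colour contain $i$. If there are any, let $[a,b]$ be a shortest one. Any other interval $[a',b']$ of this colour satisfies either $a<a'\leq i$, or $a'<a$ and $i\leq b'<b$. So there are at most $1+(i-a)+(b-i)=b-a+1$ intervals of this colour, and their total weight is at most $1$. There are $2km$ such colours.

The other $2k$ colours are copies of $r$ and $s$. Each is given to at most $m$ intervals, each of weight at most $1/(2k)$. Hence the total weight of all intervals is at most $(2k+1)m$.

On the other hand, $m\geq2k$, and
\[
H:=\sum_{\ell=2k+1}^m\frac1\ell\;\geq\;\ln\frac{m+1}{2k+1}\;\geq\;2k+1 .
\]
There are $m+1-\ell$ intervals with $\ell$ elements, so the total weight is
\[
\sum_{\ell=1}^m\frac{m+1-\ell}{\max(\ell,2k)}\;\geq\;(m+1)(1+H)-m\;>\;mH\;\geq\;(2k+1)m .
\]
This is a contradiction. By Lemma~\ref{l:need}, $F_m^{(k)}$ has no certificate. The last assertion holds because $3e^3<61$.
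\end{proof}

\begin{cor}
For $N\geq4$, we have $\frac12(\ln N-\ln\ln N)-O(1)\leq\kappa(N)\leq\lfloor\log_2N\rfloor-1$.
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{t:upper}. For $N\geq6$, put $k=\kappa(N)$ and $m=\lfloor(N-2)/4\rfloor$. Then $F_m^{(k)}$ has a certificate, so Theorem~\ref{t:lower} gives $(N-1)/4<(2k+1)e^{2k+1}$. Take logarithms and use $2k+1\leq2\log_2N$.
\end{proof}

Lemma~\ref{l:build} used finiteness to obtain a path through a whole component. The next example shows that copying cannot compensate for the loss of finiteness. We use Richardson's theorem in the following form: every finitary framework without odd cycles has a stable extension \cite{Ric}; see also \cite[Section 1]{DW}.

\begin{thm}\label{t:infinite}
There is a countable, acyclic, coherent framework $L$, in which every argument has at most two attackers, such that $L^{(k)}$ has no certificate for any cardinal $k\geq1$.
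\end{thm}
\begin{proof}
Let $L$ have arguments $p_n,r_n,x_n,y_n$ for $n\in\mathbb N$, and attacks
\[
r_n\to p_n,\quad p_{n+1}\to r_n,\quad r_{n+1}\to r_n,\quad x_n\to p_n,\quad y_n\to x_n,\quad x_{n+1}\to y_n;
\]
see Figure~\ref{f:L}. No attack raises the index, and the attacks within one index form no cycle. So $L$ is acyclic, and every argument has at most two attackers. By Richardson's theorem every subframework has a stable extension, so $L$ is coherent by Lemma~\ref{l:basic}(3).

The set $\{y_n:n\in\mathbb N\}$ is admissible, and its undecided set $U=\{p_n,r_n:n\in\mathbb N\}$ is critical. No set admissible in $U$ contains any $r_n$. Indeed, the only defender of $r_n$ against $p_{n+1}$ in $U$ is $r_{n+1}$, which itself attacks $r_n$.

Suppose that $\cP$ is a certificate for $L^{(k)}$, and let $a$ be a root of $U\times K$. By Lemmas~\ref{l:root} and~\ref{l:copies}(1), $O_{U\times K}(a)$ is nonempty and contains no copy of any $r_j$. So there is a path $\gamma\in\cP$, lying in $U\times K$, from a copy of some $p_n$ to $a$. All arguments on $\gamma$ have index at most $n$.

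The set $\{x_j:j>n\}$ is admissible. Its undecided set $W$ contains $p_0,\dots,p_n$ and all $r_j$, but not $p_{n+1}$. Thus $\gamma$ lies in the residual set $W\times K$. Let $b$ be a copy of $r_n$. It strictly attacks the origin of $\gamma$. Its attackers in $W\times K$ are the copies of $r_{n+1}$, and these attacks are strict. By extendability, $\langle c,b\rangle\circ\gamma\in\cP$ for some copy $c$ of $r_{n+1}$. This path lies in $U\times K$, so $c\in O_{U\times K}(a)$, a contradiction.
\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\foreach \n in {0,1,2}{
 \node[argument] (r\n) at (3.4*\n,2.8) {$r_{\n}$};
 \node[argument] (p\n) at (3.4*\n,1.4) {$p_{\n}$};
 \node[argument] (x\n) at (3.4*\n,0) {$x_{\n}$};
 \node[argument] (y\n) at (3.4*\n+1.7,0) {$y_{\n}$};
 \draw[attack] (r\n)--(p\n);
 \draw[attack] (x\n)--(p\n);
 \draw[attack] (y\n)--(x\n);}
\foreach \n/\m in {0/1,1/2}{
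 \draw[attack] (r\m)--(r\n);
 \draw[attack] (p\m)--(r\n);
 \draw[attack] (x\m)--(y\n);}
\node at (9.6,1.4) {$\cdots$};
\end{tikzpicture}
\caption{The framework $L$.}\label{f:L}
\end{figure}

\section{The Complexity of Certificates in Finite Frameworks}\label{s:nexp}

In this section we determine how hard it is to recognize the finite frameworks that have a certificate. Hardness refers to polynomial-time many-one reductions. We first show how to prescribe the residual sets by a formula. The literal and clause arguments are the standard ones; see \cite{DT,DBC}.

\begin{defn}
Let $D$ be a finite irreflexive framework with argument set $V$. Let $\varphi$ be a formula in conjunctive normal form whose variables include one variable $\xi_a$ for each $a\in V$. We assume that $\varphi$ contains the clause $\xi\vee\neg\xi$ for each of its variables $\xi$. Put
\[
\mathcal X_\varphi=\bigl\{\{a\in V:\alpha(\xi_a)=1\}:\alpha\text{ satisfies }\varphi\bigr\}.
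\]
The framework $D[\varphi]$ is obtained from $D$ by adding:
\begin{itemize}
\item two mutually attacking \emph{literals} $\xi$ and $\neg\xi$ for each variable $\xi$;
\item the attack $\neg\xi_a\to a$ for each $a\in V$;
\item a \emph{guard} for each clause, which is attacked by the literals of that clause and attacks every member of $V$.
\end{itemize}
\end{defn}

Suppose that a Boolean circuit accepts the characteristic vector of $X\subseteq V$, for some values of additional inputs, exactly when $X$ belongs to a family $\mathcal X$. Introducing a variable for each gate gives, in polynomial time, a formula $\varphi$ with $\mathcal X_\varphi=\mathcal X$.

\begin{lem}\label{l:select}
In $D[\varphi]$:
\begin{enumerate}
\item every member of $\mathcal X_\varphi$ is residual;
\item every critical set is included in $V$;
\item a residual set that meets $V$ and contains no guard is a residual set of $D\res X$ for some $X\in\mathcal X_\varphi$.
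\end{enumerate}
\end{lem}
\begin{proof}
(1) The literals true under a satisfying assignment form an admissible set. It attacks exactly the false literals, all guards, and those $a\in V$ for which $\xi_a$ is false.

(2) Literals have no strict attackers, so a critical set contains none. Only literals attack guards, so it contains no guard either.

(3) Let $\un(S)$ be such a set, with $S$ admissible. Since guards attack all of $V$, no guard lies in $S$. Hence every guard lies in $S^+$, and the set $S_0$ of literals in $S$ meets every clause. By conflict-freeness and the clauses $\xi\vee\neg\xi$, the set $S_0$ is a total satisfying assignment. So $X=\un(S_0)$ belongs to $\mathcal X_\varphi$. By Lemma~\ref{l:basic}(1), $S\setminus S_0$ is admissible in $D\res X$, and its undecided set there is $\un(S)$.
\end{proof}

\begin{prop}\label{p:exact}
Let $D=D(P,Q)$, and suppose that $\mathcal X_\varphi$ is a separated family of blocks. Then $D[\varphi]$ is coherent, and it has a certificate iff $\mathcal X_\varphi$ has a rooting.
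\end{prop}
\begin{proof}
By Lemma~\ref{l:block}, the only residual sets of $D\res B$, for a block $B$, are $B$ and $\emptyset$. By Lemma~\ref{l:select}, the critical sets of $D[\varphi]$ are therefore exactly the members of $\mathcal X_\varphi$. Coherence follows from Lemmas~\ref{l:basic}(3) and~\ref{l:block}. The equivalence follows from Lemma~\ref{l:build} and from Lemma~\ref{l:need} with $k=1$.
\end{proof}

To encode constraints as rootings, we must prevent a block from using $r$, $s$ or a member of its peak as its root. The Incompleteness Theorem supplies a gadget for this purpose.

\begin{lem}\label{l:gadget}
There are $\mathcal G\subseteq\mathcal I_{60}$ and $G\in\mathcal I_{60}\setminus\mathcal G$ such that $\mathcal G$ has a rooting, and every rooting $\rho$ of $\mathcal G$ satisfies
\[
G=\{\rho(B):B\in\mathcal G,\ B\subsetneq G\}.
\]
\end{lem}
\begin{proof}
By Theorem~\ref{t:lower}, $\mathcal I_{60}$ has no rooting. Take a minimal subfamily without one. Let $G$ be an inclusion-maximal member of it, and let $\mathcal G$ consist of the other members. Then $\mathcal G$ has a rooting. If the displayed equality failed for a rooting $\rho$, some $a\in G$ would be missing from the right-hand side. Setting $\rho(G)=a$ would then give a rooting of $\mathcal G\cup\{G\}$.
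\end{proof}

Let $\mathcal Y_1,\mathcal Y_2,\mathcal Y_3$ be antichains of nonempty subsets of a finite set $Z$. A \emph{layered choice} consists of elements $c_\ell(Y)\in Y$, for $1\leq\ell\leq3$ and $Y\in\mathcal Y_\ell$, such that $c_j(Y)\neq c_\ell(Y')$ whenever $j<\ell$ and $Y\subseteq Y'$.

Take three disjoint copies $P^\ell$ of $P_{60}$ and $Q^\ell$ of $Q_{60}$, and order $Z$ arbitrarily. Let $P$ and $Q$ be the ordered unions
\[
Z<P^1<P^2<P^3\qquad\text{and}\qquad Q^1<Q^2<Q^3 .
\]
Let $\mathcal G^\ell$ and $G^\ell$ be the copies of $\mathcal G$ and $G$ in $P^\ell\cup Q^\ell\cup\{r,s\}$. For $Y\in\mathcal Y_\ell$ put $[Y]_\ell=Y\cup G^1\cup\dots\cup G^\ell$. We obtain a family of blocks of $D(P,Q)$:
\[
\mathcal B=\mathcal G^1\cup\mathcal G^2\cup\mathcal G^3\cup\{[Y]_\ell:1\leq\ell\leq3,\ Y\in\mathcal Y_\ell\}.
\]

\begin{lem}\label{l:layers}
The family $\mathcal B$ is separated, and it has a rooting iff $\mathcal Y_1,\mathcal Y_2,\mathcal Y_3$ have a layered choice.
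\end{lem}
\begin{proof}
A member of $\mathcal G^j$ meets $P^j$ and no other part of $P$, whereas each $[Y]_\ell$ meets $Z$. Since each $\mathcal Y_\ell$ is an antichain, the proper inclusions within $\mathcal B$ are exactly:
\begin{enumerate}
\item[(a)] those within a single family $\mathcal G^j$;
\item[(b)] $B\subsetneq[Y]_\ell$, where $B\in\mathcal G^j$, $j\leq\ell$ and $B\subsetneq G^j$;
\item[(c)] $[Y]_j\subsetneq[Y']_\ell$, where $j<\ell$ and $Y\subseteq Y'$.
\end{enumerate}
We have $\pk[Y]_\ell=\pk G^\ell$. In (a), and in (b) with $j=\ell$, the two peaks differ because $\mathcal I_{60}$ is separated. In the other cases they lie in different copies. So $\mathcal B$ is separated.

Let $\rho$ be a rooting of $\mathcal B$. By (b) and Lemma~\ref{l:gadget}, $\rho([Y]_\ell)$ lies outside $G^1\cup\dots\cup G^\ell$, and hence in $Y$. By (c), these values form a layered choice.

Conversely, given a layered choice, put $\rho([Y]_\ell)=c_\ell(Y)$ and use any rooting on each $\mathcal G^j$. This respects (a) and (c). It respects (b) because the members of $\mathcal G^j$ are disjoint from $Z$.
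\end{proof}

We reduce from \textsc{Succinct 3-Sat}. Its variables are the strings $v\in\{0,1\}^n$, where $n\geq1$. A clause is a triple $((v_1,\varepsilon_1),(v_2,\varepsilon_2),(v_3,\varepsilon_3))$ with $\varepsilon_h\in\{0,1\}$. A map $f:\{0,1\}^n\to\{0,1\}$ satisfies it if $f(v_h)=\varepsilon_h$ for some $h$. An instance is a Boolean circuit whose outputs, over all inputs, are the clauses. Deciding whether some $f$ satisfies all of them is $\mathsf{NEXP}$-complete \cite{PY}; see also \cite[Chapter 20]{Pap}.

\begin{thm}\label{t:nexp}
Deciding whether a finite irreflexive framework has a certificate is $\mathsf{NEXP}$-complete. It remains $\mathsf{NEXP}$-hard when the input is promised to be coherent.
\end{thm}
\begin{proof}
\emph{Membership.} Let the framework have $N$ arguments. The \emph{type} of a path consists of its origin, its support and its end. There are at most $N^22^N$ types. The sets $O_W(a)$ depend only on the types occurring in $\cP$, and the type of $\langle c,b\rangle\circ\gamma$ depends only on $c$, $b$ and the type of $\gamma$. So whether $\cP$ is a certificate depends only on its set of types.

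The types of all paths can be computed in time $2^{O(N)}$, starting from the paths of length $0$ and prepending one argument at a time. We guess a subset of them and check Definition~\ref{d:cert} over all admissible sets, again in time $2^{O(N)}$.

\emph{Hardness.} Take an instance of \textsc{Succinct 3-Sat}. Add all clauses $((v,\varepsilon_1),(v,\varepsilon_2),(v,\varepsilon_3))$ in which the $\varepsilon_h$ are not all equal. Every $f$ satisfies these clauses. The instance is then satisfiable iff there are maps $f_1,f_2,f_3:\{0,1\}^n\to\{0,1\}$ such that
\begin{equation}\label{eq:three}\tag{$*$}
\text{every clause has an index $h$ with } f_h(v_h)=\varepsilon_h .
\end{equation}
Indeed, \eqref{eq:three} forces $f_1=f_2=f_3$: if their values at $v$ were not all equal, the added clause with $\varepsilon_h=1-f_h(v)$ would violate it.

Let $Z$ consist of \emph{address elements} $d_{h,i,\varepsilon}$, \emph{sign elements} $\sigma_{h,\varepsilon}$ and \emph{value elements} $t_{h,\varepsilon}$, where $1\leq h\leq3$, $1\leq i\leq n$ and $\varepsilon\in\{0,1\}$. Writing $v(i)$ for the $i$-th bit of $v$, put
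\[
Y_h(v)=\{d_{h,i,v(i)}:1\leq i\leq n\}\cup\{t_{h,0},t_{h,1}\}.
\]
Define three antichains:
\begin{itemize}
\item $\mathcal Y_1$ consists of the singletons of all address and sign elements;
\item $\mathcal Y_2$ consists of all sets $Y_h(v)$ and all pairs $\{\sigma_{h,\varepsilon},t_{h,\varepsilon}\}$;
\item $\mathcal Y_3$ consists of the sets $\bigcup_{h=1}^3\bigl(Y_h(v_h)\cup\{\sigma_{h,\varepsilon_h}\}\bigr)$, one for each clause.
\end{itemize}

The choices on $\mathcal Y_1$ are forced, and they impose exactly the requirement that $c_2$ and $c_3$ choose value elements. So $c_2$ must choose $t_{h,\varepsilon}$ from $\{\sigma_{h,\varepsilon},t_{h,\varepsilon}\}$. Its other choices have the form $c_2(Y_h(v))=t_{h,f_h(v)}$ for arbitrary maps $f_1,f_2,f_3$.

The members of $\mathcal Y_2$ included in the set of a clause are $Y_h(v_h)$ and $\{\sigma_{h,\varepsilon_h},t_{h,\varepsilon_h}\}$ for $h=1,2,3$. They use the elements $t_{h,f_h(v_h)}$ and $t_{h,\varepsilon_h}$. A value element is therefore left for the clause iff $f_h(v_h)=\varepsilon_h$ for some $h$. Hence a layered choice exists iff \eqref{eq:three} has a solution.

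The families $\mathcal G^\ell$ have constant size. Membership in $\mathcal B$ can thus be tested by a circuit constructible in polynomial time, using additional inputs to name a clause. Take $\varphi$ with $\mathcal X_\varphi=\mathcal B$. By Lemma~\ref{l:layers} and Proposition~\ref{p:exact}, the irreflexive framework $D(P,Q)[\varphi]$ is coherent, and it has a certificate iff the instance is satisfiable.
\end{proof}

\begin{cor}
The class of finite irreflexive frameworks with a certificate is not in $\mathsf{NP}$. Moreover, unless $\mathsf{EXP}=\mathsf{NEXP}$, no deterministic exponential-time algorithm lists the types of a certificate for every such framework.
\end{cor}
\begin{proof}
The first assertion holds because $\mathsf{NP}\neq\mathsf{NEXP}$ \cite{Cook}. For the second, running such an algorithm and checking its output as above would decide the problem in exponential time.
\end{proof}

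\section{From Local to Global Certificates}\label{s:global}

Zhang and Liu note in \cite[Remark 17]{ZL} that global certificates suffice for all of their concrete well-foundedness criteria. In this section we show that requiring a global certificate reduces the reach of the method, whichever path set is chosen.

\begin{prop}
The ten-argument framework $F_2$ has a certificate, but $F_2^{(k)}$ has no global certificate for any cardinal $k\geq1$.
\end{prop}
\begin{proof}
The largest strongly connected component of $F_2$ has six arguments, so Corollary~\ref{c:seven} gives a certificate.

Suppose that $F_2^{(k)}$ has a global certificate, and let $a$ be a global root of $U=B_{\{2\}}\times K$. By Lemmas~\ref{l:root}, \ref{l:copies}(1) and~\ref{l:block}, the certificate contains a path lying in $U$ from a copy of $p_2$ to $a$. This path also lies in the residual set $W=B_{\{1,2\}}\times K$. A copy of $p_1$ strictly attacks its origin. The attackers of that copy in $W$ are the copies of $r$, and these attacks are strict. By extendability, a copy of $r$ is the origin of a path in the certificate ending at $a$. This copy belongs to $U$ and attacks the copy of $p_2$, so $a$ is not a global root.
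\end{proof}

This proof treats extendability as a game in which an opponent may change the residual set between moves. The same game determines the complexity.

\begin{thm}\label{t:pspace}
Deciding whether a finite irreflexive framework has a global certificate is $\mathsf{PSPACE}$-complete. It remains $\mathsf{PSPACE}$-hard when the input is promised to be coherent and to have exactly one critical set.
\end{thm}
\begin{proof}
\emph{Membership.} Let $|A|=N$. For $O\subseteq A$, consider the following game on positions $(v,X)$ with $v\in X\subseteq A$. The opponent chooses a residual set $W\supseteq X$ and a strict attacker $b\in W$ of $v$ that has a strict attacker in $W$. The proponent must choose an attacker $c\in W\cap O$ of $b$, and play continues from $(c,X\cup\{b,c\})$. A position $(v,X)$ is \emph{$O$-safe} if $v\in O$ and the proponent has a strategy that never leaves her without a move. A path is $O$-safe if its origin and support form an $O$-safe position.

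We claim that a global certificate exists iff there are sets $O^a\subseteq A$, for $a\in A$, such that every critical set $U$ contains an argument $a$ with the following properties:
\begin{itemize}
\item no member of $O^a\cap U$ attacks a member of $O^a$;
\item some $O^a$-safe path lies in $U$ and ends at $a$.
\end{itemize}
Given a global certificate, take $O^a=O_A(a)$; extendability supplies the proponent's strategy. Conversely, given the sets $O^a$, take for each $a$ all $O^a$-safe paths ending at $a$. The resulting path set is extendable in every residual set and satisfies $O_A(a)\subseteq O^a$. So it is a global certificate.

The second coordinates in a play form a chain, so a play visits at most $N^2$ distinct positions. If the opponent can force a win, then by always playing for the quickest win he wins without repeating a position, and hence within $N^2$ rounds. Safety can thus be decided by depth-first search in polynomial space.

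Similarly, if two suffixes of a path have the same origin and support, replacing the longer by the shorter preserves the type of the path. So only paths of length less than $N^2$ need be considered. The sets $O^a$ take $N^2$ bits in total. All the quantifiers in the claim can therefore be evaluated in polynomial space.

\emph{Hardness.} Deciding the truth of a quantified Boolean formula
\[
\forall y_1\exists z_1\cdots\forall y_n\exists z_n\,\psi
\]
is $\mathsf{PSPACE}$-complete \cite{SM}. Given such a formula, start from $D(\{p\},\{q\})$, with argument set $U=\{p,q,r,s\}$. Add arguments $e,g,w$, and $y_i^\varepsilon,z_i^\varepsilon$ for $1\leq i\leq n$ and $\varepsilon\in\{0,1\}$. Let $w$ attack every member of $U$. For all $\delta,\varepsilon\in\{0,1\}$ and all applicable $i$, add the attacks
\[
y_1^\varepsilon\to p,\quad z_i^\delta\to y_i^\varepsilon,\quad y_{i+1}^\varepsilon\to z_i^\delta,\quad g\to z_n^\delta,\quad r\to g,\quad e\to y_i^\varepsilon .
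\]
All added attacks are strict. Call the result $D$ and its argument set $V$. In polynomial time, construct $\varphi$ so that $\mathcal X_\varphi$ consists of $U$, the set $X_*=V\setminus\{e,g\}$, and the sets
\[
X_\alpha=U\cup\{e,g,w\}\cup\{y_i^{\alpha(y_i)},z_i^{\alpha(z_i)}:1\leq i\leq n\}
\]
for all assignments $\alpha$ that falsify $\psi$.

Let $X\in\mathcal X_\varphi$ be different from $U$. Since $w$ is unattacked in $D\res X$, a residual set of $D\res X$ either contains $w$ or is disjoint from $U$. As $D\res{V\setminus U}$ is finite and acyclic, it is critical in neither case. By Lemmas~\ref{l:block} and~\ref{l:select}, $U$ is the only critical set of $D[\varphi]$. Hence $D[\varphi]$ is coherent by Lemma~\ref{l:basic}(3). We show that it has a global certificate iff the formula is true.

Suppose that the formula is false and that $\cP$ is a global certificate. Let $a$ be a global root of $U$. By Lemmas~\ref{l:root} and~\ref{l:block}, $\cP$ contains a path lying in $U$ from $p$ to $a$. Apply extendability in $X_*$ successively for $i=1,\dots,n$, each time to the argument $y_i^\varepsilon$ prescribed by a winning strategy of the universal player. The reply must be $z_i^0$ or $z_i^1$, and we read it as the existential player's move.

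We obtain a path in $\cP$ that has origin $z_n^0$ or $z_n^1$ and lies in $X_\alpha$ for a falsifying assignment $\alpha$. Now apply extendability in $X_\alpha$ to $g$. The only possible reply is $r$. Thus $r\in O_A(a)\cap U$ attacks $p\in O_A(a)$, a contradiction.

Suppose next that the formula is true, and fix a winning strategy of the existential player. Let $\cP$ consist of the following paths ending at $p$:
\begin{enumerate}
\item[(i)] those whose origin is a literal, a guard, $e$ or $w$;
\item[(ii)] those lying in $U$ with origin $p$ or $q$;
\item[(iii)] those consisting of $z_i^{\delta_i},y_i^{\varepsilon_i},\dots,z_1^{\delta_1},y_1^{\varepsilon_1}$ followed by a path lying in $U$ from $p$ to $p$, where $1\leq i\leq n$ and $\varepsilon_1,\delta_1,\dots,\varepsilon_i,\delta_i$ is a play according to the strategy.
\end{enumerate}
Then $O_U(p)=O_A(p)\cap U=\{p,q\}$. These two arguments attack only $r$ and $s$, which are not origins. So $p$ is a global root of $U$.

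It remains to check extendability. Let $\gamma\in\cP$ lie in a residual set $W$. Let $b\in W$ strictly attack the origin of $\gamma$ and have a strict attacker in $W$. Then $b$ is not a literal. If $b$ is a guard, its attacker in $W$ is a literal, which is a reply by (i). If $b\in V$ and $W$ contains a guard, that guard is a reply by (i).

In the remaining case, Lemma~\ref{l:select}(3) shows that $W$ is the undecided set of an admissible set $S$ of $D\res X$, for some $X\in\mathcal X_\varphi$. Since $e$ and $w$ have no attackers in $V$, the path $\gamma$ is of kind (ii) or (iii), and there are three possibilities for $b$.
\begin{itemize}
\item Case 1: $b\in\{r,s\}$. If $X=U$, then $W=U$, and $q$ or $p$ is a reply by (ii). Otherwise $w\in X$, and $w\notin S$ because $b\in W$. So $w\in W$, and $w$ is a reply by (i).
\item Case 2: $b=y_i^\varepsilon$. If $X=X_\alpha$, then $e\notin S$ because $b\in W$. So $e\in W$, and $e$ is a reply by (i). If $X=X_*$, then at least one of $z_i^0,z_i^1$ lies in $W$. Neither lies in $S$, and they have the same attackers in $D$, so both lie in $W$. The one prescribed by the strategy is a reply by (iii).
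\item Case 3: $b=g$. Then $X=X_\alpha$ for a falsifying $\alpha$, and $\gamma$ is of kind (iii) with $i=n$. Since $\gamma$ lies in $X_\alpha$, the play it records is $\alpha$. This is impossible, because the strategy is winning.
\end{itemize}
Hence $\cP$ is a global certificate.
\end{proof}

\section{Conclusion}\label{s:concl}

We have bounded what can be obtained from the Fundamental Theorem by varying the path set. Among finite irreflexive frameworks, having a global certificate is strictly stronger than having a certificate, which is strictly stronger than coherence. The first two properties are $\mathsf{PSPACE}$-complete and $\mathsf{NEXP}$-complete, respectively, although the property they are meant to establish lies in $\Pi_2^p$. Copying arguments does not close the first gap. It closes the second, with $\Theta(\log N)$ copies necessary and sufficient in the worst case. For infinite frameworks the second gap persists under any amount of copying.

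Some quantitative questions remain. Our bounds on $\kappa(N)$ differ asymptotically by a factor of $2/\ln2$, and we do not know the correct constant. The least number of arguments in a coherent irreflexive framework without a certificate lies between $8$ and $242$.

Finally, the certificates in the Completion Theorem are built from stable extensions, so they give no new practical test for agreement. It would be interesting to know whether some simply described path set, such as those of \cite{ZL}, can be adapted to exploit additional copies.

\end{document}
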